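# How Many Orderings Does Janossy Pooling Need? A Threshold for Linear Recurrent Networks

Claude

*Autonomous unpublished manuscript*

## Abstract

Janossy pooling makes a sequence model permutation-invariant by averaging it over all $n!$ orderings of its input. We ask how many forward passes are needed to recover this average when the model is a black-box linear recurrent network, with arbitrary input-dependent $w\times w$ transition matrices. For fixed $w\ge2$, a fixed number of heads and large $n$, the answer is $w^n n^{(w-1)/2}$, up to a factor $O(n\log n)$. The lower bound allows adaptively chosen orderings. The upper bound uses random orderings and a nonlinear decoder.

The upper bound rests on a sharp counting version of the Amitsur–Levitzki theorem. For $n$ large in terms of $w$, if a product of $n$ given $w\times w$ matrices is nonzero in one order, then it is nonzero in at least $\prod_{j=w}^n\lfloor j/w\rfloor$ orders.

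With $N$ passes below the threshold, the best worst-case error for bounded outputs is $1/N$, up to factors polynomial in $n$. For networks with independent isotropic transition matrices and $N\le w^n/\mathrm{poly}(n)$, no normalized weighted average chosen independently of the network improves on plain permutation sampling by even a constant factor in mean squared error.

## 1 Introduction

Averaging over orderings is the most direct way to turn a model of sequences into a model of multisets. Murphy et al. (2019) call this operation *Janossy pooling* and study how to make it affordable. Their strongest results on arithmetic tasks come from running a recurrent network on a few sampled orderings.

They also describe what greater accuracy would cost. Exact pooling sums $n!$ terms, or $n!/(n-k)!$ terms if the network reads only $k$ elements (their Proposition 2.1). Short of that, they suggest variance reduction by importance sampling, control variates, or a penalty on the disagreement between two sampled orderings. This paper shows how far these counts can be lowered and how much variance reduction can achieve.

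We keep their notation. The input is a sequence $\boldsymbol h=(h_1,\dots,h_n)$ of elements of a space $\mathbb H$, and $\boldsymbol h_\pi$ is its reordering by a permutation $\pi\in\Pi_n$. An order-sensitive function $\vec f$ has the Janossy average

$$
\overline{\overline f}(\boldsymbol h)=\frac1{n!}\sum_{\pi\in\Pi_n}\vec f(\boldsymbol h_\pi). \tag{1}
$$

For an unrestricted $\vec f$, no term of (1) can be skipped. We study recurrent networks that are linear in their state, with transitions that depend arbitrarily on the current input. This class includes gated diagonal recurrences, weighted automata and all finite-state machines.

The main difficulty is that two networks may agree on nearly every ordering and still have different averages. We therefore need to know how rare disagreement can be. For $w\times w$ transitions, a standard dimension count (Section 4) shows that networks that disagree at all do so on at least a $w^{-2n-2}$ fraction of the orderings. A simple example has a fraction of about $w^{-n}$. We prove that this example is exactly extremal once $n$ is large.

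**Contributions.** (a) We determine the least possible positive number of orderings on which a product of $w\times w$ matrices is nonzero, for every $w$ and all $n\ge n_0(w)$. The result also holds for sums of products and over any field. A weaker bound, with the same exponential base for fixed $w$, holds for all $n$ (Theorem 2.1).

(b) For $n\ge n_0(w)$, we deduce the number of forward passes needed for exact Janossy pooling of an $r$-head network, up to a factor $O(rw^2n\log n)$ (Theorem 2.2). The corresponding statement holds for $k$-ary pooling (Corollary 2.2).

(c) We bound what variance reduction can achieve below this threshold. For bounded outputs, arbitrary estimators can improve the error from $N^{-1/2}$ to $N^{-1}$ and no further, up to factors polynomial in $n,w,r$ (Theorem 2.3). For isotropic random networks, normalized weighted averages chosen independently of the network gain essentially nothing over independent sampling (Theorem 2.4).

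These results count forward passes through a black box. They are not bounds on the running time of algorithms that can read the transition matrices.

## 2 Janossy Pooling from Forward Passes

We first specify the networks and the way they are accessed. Throughout, $w\ge2$.

**Definition 2.1 (Linear recurrent network).** A network of *width* $w$ with $r$ *heads* is a function

$$
\vec f(\boldsymbol h)=\sum_{\ell=1}^r u_\ell^{\top}A_\ell(h_1)A_\ell(h_2)\cdots A_\ell(h_n)\,v_\ell ,
$$

where $u_\ell,v_\ell\in\mathbb R^w$ and the maps $A_\ell:\mathbb H\to\mathbb R^{w\times w}$ are arbitrary. We write $\mathcal N_{w,r}$ for this class. ◊

The width is the size of one block of the state, whose total dimension is $rw$. For example, the gated recurrence $s_t=a(h_t)\odot s_{t-1}+b(h_t)$ with $r$ channels and a linear readout lies in $\mathcal N_{2,r}$. A deterministic machine with $w$ states and any real readout lies in $\mathcal N_{w,1}$, by one-hot encoding.

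**Definition 2.2 (Estimator).** An *$N$-pass estimator* knows $\boldsymbol h$, $w$ and $r$. It chooses at most $N$ orderings $\pi$, observes the values $\vec f(\boldsymbol h_\pi)$, and returns a number. Its choices may be adaptive, and may be randomized unless we say otherwise. ◊

Our bounds are expressed through

$$
M(n,w)=\prod_{j=1}^n\max\{1,\lfloor j/w\rfloor\},\qquad T(n,w)=\frac{n!}{M(n,w)}. \tag{2}
$$

For $n\ge w-1$, a product of $w$ factorials with a prescribed sum of arguments is smallest when the arguments are nearly equal, so

$$
M(n,w)=\min\{\,n_1!\cdots n_w!\;:\;n_i\ge0,\ n_1+\dots+n_w=n-w+1\,\}. \tag{3}
$$

We have $T(n,w)=n!$ exactly when $n\le2w-1$. For fixed $w$, Stirling's formula gives

$$
T(n,w)\sim w^{\,n+1-w/2}\left(\frac n{2\pi}\right)^{(w-1)/2}.
$$

For statements valid at every length we also use

$$
U(n,w)=w^n\min\left\{2^n,\binom{n+4w^2+2w}{n}\right\}.
$$

### 2.1 Limits on Order Sensitivity

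Our main theorem concerns matrices alone.

**Theorem 2.1 (Nonzero orderings).** *Over any field, let $g$ be a finite sum of functions on $\Pi_n$ of the form*

$$
\pi\mapsto u^{\top}A_{\pi(1)}\cdots A_{\pi(n)}\,v,
$$

*where each summand has its own vectors $u,v$ and its own $w\times w$ matrices $A_1,\dots,A_n$. Let $p$ be the fraction of orderings with $g(\pi)\ne0$, and suppose $p>0$.*

*(a) For every $n$, we have $p\ge1/U(n,w)$.*

*(b) There is $n_0(w)$, depending only on $w$, such that $p\ge1/T(n,w)$ whenever $n\ge n_0(w)$.*

*(c) For every $n$, the value $p=1/T(n,w)$ is attained by a single summand that takes only the values $0$ and $1$.*

Parts (a) and (b) are proved in Appendix A, and the example for (c) is in Section 3.

The idea is as follows. The Amitsur–Levitzki theorem implies that any $2w$ consecutive blocks of a nonzero ordering can be rearranged into another nonzero ordering. An exchange argument then shows that some element has roughly $n/w$ or more possible successors, and induction gives (a). When no element has more than $(n+1)/w$ successors, the nonzero orderings have enough structure to be counted directly. This leads to (b).

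One consequence concerns the two-permutation penalty of Murphy et al. (2019, Section 2.3).

**Corollary 2.1.** *Let $n\ge n_0(w)$, and suppose $\vec f\in\mathcal N_{w,r}$ is not constant on the orderings of $\boldsymbol h$. Two independent uniform orderings give different outputs with probability at least $1/T(n,w)$. If the elements of $\boldsymbol h$ are distinct, this probability is below $2/T(n,w)$ for some such network.*

*Proof.* Constants are represented by identity matrices, so Theorem 2.1(b) applies to $\vec f(\boldsymbol h_\pi)-c$ for every $c$. Condition on the first output being $c$. For the last claim, the example in (c) has disagreement probability $2p(1-p)$. ∎

### 2.2 Limits on Exact Pooling

For a failure probability $\eta\in(0,1)$, put

$$
\Lambda_n=4r(nw^2+2w)\ln(2n+4)+2\ln(1/\eta).
$$

**Theorem 2.2 (Exact pooling).**

*(a) Let $\boldsymbol h$ have $n$ distinct elements. A deterministic estimator that returns $\overline{\overline f}(\boldsymbol h)$ for every $\vec f\in\mathcal N_{w,1}$ needs at least $T(n,w)$ passes. A randomized estimator with at most $T(n,w)/2$ passes fails on some such network with probability at least $1/3$.*

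*(b) Suppose $N\ge\Lambda_nU(n,w)$, or suppose $n\ge n_0(w)$ and $N\ge\Lambda_nT(n,w)$. Draw $N$ independent uniform orderings. With probability at least $1-\eta$, the outputs on these orderings determine $\overline{\overline f}(\boldsymbol h)$, simultaneously for all $\vec f\in\mathcal N_{w,r}$ and all inputs of length $n$.*

The decoder in (b) takes any network consistent with the observed outputs and returns that network's Janossy average. We do not claim that it is computationally efficient. The width alone sets the base of the exponential, while the number of heads enters only through $\Lambda_n$.

Recall that $k$-ary Janossy pooling averages $\vec f$ over all ordered $k$-tuples of distinct positions. A forward pass now evaluates one such tuple.

**Corollary 2.2.** *Let $\boldsymbol h$ have $n\ge k$ distinct elements. Exact deterministic $k$-ary pooling over $\mathcal N_{w,r}$ needs at least $\binom nkT(k,w)$ passes. If $k\ge n_0(w)$, then $\binom nk\lceil\Lambda_kT(k,w)\rceil$ passes suffice, with $\eta=1/2$.*

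*Proof.* For the upper bound, fix one successful sample from Theorem 2.2(b) at length $k$, and use it on every $k$-element subset.

For the lower bound, place the example of Theorem 2.1(c) on a uniformly random ordered $k$-tuple, and give every other element the zero matrix. Each pass is nonzero with probability $1/(\binom nkT(k,w))$. With fewer passes than the stated bound, some placement is missed by all the passes that the estimator makes on the zero network. These two networks receive the same answer but have different averages. ∎

Thus the count $n!/(n-k)!$ of Murphy et al. (2019, Proposition 2.1) can be divided by at most $M(k,w)$. For $k\ge n_0(w)$, this saving is attained up to a factor $O(\Lambda_k)$. For $k\le2w-1$, no saving is possible.

### 2.3 Limits on Variance Reduction

Plain sampling estimates a bounded average with error $O(N^{-1/2})$. The next result gives the best dependence on $N$ that any estimator can have before the exact threshold is reached.

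**Theorem 2.3 (Arbitrary estimators).** *Consider the networks in $\mathcal N_{w,r}$ whose outputs on all orderings of $\boldsymbol h$ lie in $[0,1]$.*

*(a) Suppose the elements of $\boldsymbol h$ are distinct and $1\le N\le T(n,w)/2$. For every $N$-pass estimator, there is such a network on which the error is at least $1/(8wN)$ with probability at least $1/3$.*

*(b) For every $N\ge1$, there is an $N$-pass estimator whose error is at most $\Lambda_n/N$ on all such networks, with probability at least $1-\eta$.*

The estimator in (b) can be viewed as a fitted control variate that has zero residual on the sample.

Many cheaper methods are weighted averages whose orderings and weights are chosen without looking at the network. Examples are antithetic pairs, fixed stratifications, quasi-Monte Carlo rules, and importance sampling with an input-dependent proposal. We test these on a randomly initialized network.

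Call a random network in $\mathcal N_{w,1}$ *isotropic* on $\boldsymbol h$ if $u,v,A(h_1),\dots,A(h_n)$ are independent and

$$
E[uu^\top]=I/w,\qquad E[vv^\top]=I,\qquad E[A(h_i)_{ab}A(h_i)_{cd}]=\delta_{ac}\delta_{bd}/w .
$$

The last condition holds for matrices with independent centered Gaussian entries of variance $1/w$, and for Haar orthogonal matrices.

**Theorem 2.4 (Weighted averages).** *Let $\vec f$ be isotropic on $\boldsymbol h$, and put $\kappa=E[\overline{\overline f}(\boldsymbol h)^2]$. Then*

$$
\kappa\le(n+1)\binom{n+w}{w-1}w^{-(n+1)} .
$$

*Let $\pi_1,\dots,\pi_N$ be random orderings and $c_1,\dots,c_N$ square-integrable real weights. Assume they are jointly independent of $\vec f$ and normalized so that $E\sum_jc_j=1$. Then*

$$
E\Big[\Big(\sum_{j=1}^Nc_j\vec f(\boldsymbol h_{\pi_j})-\overline{\overline f}(\boldsymbol h)\Big)^2\Big]\ge\frac1N-\kappa .
$$

*Independent uniform orderings with equal weights have mean squared error $(1-\kappa)/N$.*

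Every such rule therefore retains at least a $1-N\kappa$ fraction of the mean squared error of plain sampling, even if it uses negative weights. For fixed $w$, a constant-factor gain requires $N\ge w^n/\mathrm{poly}(n)$.

## 3 The Extremal Example

Let $E_{ij}$ denote the matrix units, and first assume $n\ge w-1$. Choose $w-1$ of the elements as *steps*, with matrices $E_{12},E_{23},\dots,E_{w-1,w}$. Split the remaining elements into $w$ groups of nearly equal sizes $n_1,\dots,n_w$. Give each element of group $i$ the matrix $E_{ii}$, and take $u=e_1$ and $v=e_w$.

The output is $1$ if the ordering has the form

$$
\text{group }1,\ \ \text{step }1,\ \ \text{group }2,\ \ \dots,\ \ \text{step }w-1,\ \ \text{group }w,
$$

and is $0$ otherwise. By (3), exactly $n_1!\cdots n_w!=M(n,w)$ orderings have output $1$.

If $n<w-1$, use $n$ steps and take $v=e_{n+1}$. Then exactly one ordering has output $1$, and $M(n,w)=1$. This proves Theorem 2.1(c).

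We call this network the *staircase*. Its state is always a basis vector or zero, so it is also a deterministic machine with $w+1$ states. The lower bounds in Theorems 2.2 and 2.3 therefore apply to any nonlinear architecture that can simulate all such machines. Table 1 evaluates the lower bound at the lengths used in the arithmetic tasks of Murphy et al. (2019).

**Table 1:** The lower bound $T(n,w)$ on the number of passes for exact pooling.

| $n$ | $w=2$ | $w=3$ | $w=4$ | $w=5$ | $w\ge6$ |
|---|---|---|---|---|---|
| 5 | 30 | 120 | 120 | 120 | 120 |
| 10 | 1,260 | 50,400 | 453,600 | 1,814,400 | 3,628,800 |

## 4 Related Work

**Janossy pooling.** Wagstaff et al. (2022) and Syed et al. (2026) prove lower bounds on the latent dimension of unary and $k$-ary pooling. Cohen-Karlik et al. (2020) regularize recurrent networks toward invariance. These works do not count the orderings needed to evaluate (1).

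**The cost of symmetrization.** Tahmasebi & Weber (2025) introduce *averaging complexity*, the number of group elements that a linear scheme needs to enforce symmetry. They show that exact symmetry needs the whole group once the function class contains polynomial features of high enough degree. They also show that logarithmically many elements give approximate symmetry; see also Tahmasebi & Weber (2026). Our class has a threshold between these extremes, and our lower bounds also cover adaptive, nonlinear and input-dependent estimators.

**Families of permutations.** The closest earlier bounds that we know are those of Broder et al. (2000). They show that the smallest weighted, exactly min-wise independent family has size $\Omega(\sqrt n\,2^n)$ and $O(n2^n)$. The staircase at $w=2$ is essentially their lower-bound count. The new ingredient here is the converse, Theorem 2.1(b), which applies to arbitrary matrices and allows cancellation.

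Mitchell et al. (2022) develop quasi-Monte Carlo rules on permutations and report gains for Shapley values. Theorem 2.4 gives a natural family of integrands on which rules chosen independently of the integrand cannot help until $N$ is exponentially large. Its treatment of signed weights is in the spirit of the quadrature bounds of Vybíral (2020).

**Polynomial identities and counting nonzeros.** Theorem 2.1 is an analogue, for orderings, of the Alon–Füredi (1993) bound on the number of nonzeros of a polynomial on a grid. Its only algebraic input is the theorem of Amitsur & Levitzki (1950). At $n=2w-1$, the staircase is the classical example showing that their theorem is sharp.

For a single product of matrix units, nonzero orderings are Eulerian trails, as in Swan (1963). These are counted by the BEST theorem (van Aardenne-Ehrenfest & de Bruijn, 1951).

For general matrices, the functions in Theorem 2.1 form a space of dimension at most $w^{2n+2}$ that is invariant under relabeling; see (5) below. The uncertainty principle for finite groups (Meshulam, 1992) then gives $p\ge w^{-2n-2}$ over $\mathbb C$. We know of no earlier bound with base $w$.

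**Proof techniques.** The passage from an approximate count to an exact one follows the stability and progressive induction method of Simonovits (1968). Lemma A.7 adapts the hitting-set argument of Heintz & Schnorr (1980). The rate $1/N$ for a consistent hypothesis is familiar from Blumer et al. (1989).

## 5 Conclusions

For linear recurrent networks of fixed width $w$ and a fixed number of heads, exact Janossy pooling takes $w^n$ forward passes, up to polynomial factors. Below that threshold, fitting a model to the sampled outputs improves the worst-case rate quadratically in $N$, and no estimator does better. On isotropic networks, changing only the orderings and weights, without looking at the network, achieves almost nothing.

Larger savings require access to the transition matrices. With that access, dynamic programming over subsets evaluates (1) in $O(rw^2n2^n)$ operations. For fixed $w$, polynomially many operations suffice (Barvinok, 2000).

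Three questions remain open. First, we do not know whether Theorem 2.1(b) holds for every $n$. Second, the factor $\Lambda_n$ between our bounds may not be necessary. Third, our exact decoder is nonlinear. For an exact *fixed weighted average*, Theorem 2.2 gives the lower bound $T(n,w)$, and Carathéodory's theorem applied to (5) gives the upper bound $w^{2n+2}+1$. We have not determined the exponential base in that case.

## A Proofs of Results

We use two published theorems.

**Amitsur–Levitzki (1950).** Any $w\times w$ matrices $B_1,\dots,B_{2w}$ over a field satisfy

$$
\sum_{\tau\in\Pi_{2w}}\operatorname{sgn}(\tau)\,B_{\tau(1)}\cdots B_{\tau(2w)}=0.
$$

**Bézout's inequality (Heintz, 1983).** Let $Z\subseteq\mathbb C^D$ be an irreducible variety, and let $P$ be a polynomial of degree at most $\delta$ that does not vanish identically on $Z$. The irreducible components of $Z\cap\{P=0\}$ have dimension less than $\dim Z$, and their degrees sum to at most $\delta\deg Z$.

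### A.1 Proof of Theorem 2.1(a)

We identify an ordering $\pi$ with the cycle

$$
0\to\pi(1)\to\dots\to\pi(n)\to0
$$

on $m=n+1$ points. Below, a *cycle on a set* means a permutation of that set with a single orbit.

A nonempty family $\mathcal F$ of cycles on an $m$-point set is *flexible* if the following holds: for every $\sigma\in\mathcal F$ and every set $X$ of $2w+1$ points, some other member of $\mathcal F$ agrees with $\sigma$ outside $X$. Let $\mu(m)$ be the least size of a flexible family. Write

$$
S(a)=\{\sigma(a):\sigma\in\mathcal F\},\qquad \Delta=\max_a|S(a)|.
$$

**Lemma A.1.** *The orderings with $g(\pi)\neq0$ form a flexible family.*

*Proof.* Let $g(\pi)\ne0$ and $|X|=2w+1$. Cut the word $0\,\pi(1)\cdots\pi(n)$ after each point of $X$. This gives a prefix containing $0$, then $2w$ nonempty blocks, then a possibly empty suffix.

Apply the Amitsur–Levitzki theorem to the block products in each summand of $g$. The signed sum of $g$ over all rearrangements of the $2w$ blocks is zero. Since the identity rearrangement contributes a nonzero term, so does another one. Rearranging the blocks changes the successor only of points in $X$. ∎

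**Lemma A.2.** *For $m\ge2$, every flexible family satisfies $|\mathcal F|\ge\Delta\,\mu(m-1)$.*

*Proof.* Choose $a$ with $|S(a)|=\Delta$. For $b\in S(a)$, let $\mathcal F_b=\{\sigma\in\mathcal F:\sigma(a)=b\}$. Delete $a$ from each of these cycles, sending its predecessor to $b$. This operation is injective on $\mathcal F_b$, and we claim that its image is flexible.

Let $\sigma\in\mathcal F_b$, and let $X$ be a set of $2w+1$ points that avoids $a$. Another member of $\mathcal F$ agrees with $\sigma$ outside $X$, and it therefore lies in $\mathcal F_b$. After deleting $a$, the two cycles remain distinct and still agree outside $X$. Hence $|\mathcal F_b|\ge\mu(m-1)$. Sum over $b$. ∎

Fix $\sigma\in\mathcal F$. The following notions are all relative to $\sigma$.

- A set $R$ is *rigid* if no other member of $\mathcal F$ agrees with $\sigma$ outside $R$. The empty set is rigid, and subsets of rigid sets are rigid. By flexibility, a rigid set has at most $2w$ points.
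- The *arcs* of $R$ are the maximal runs of consecutive points of $\sigma$ that avoid $R$. There are at most $\max\{1,|R|\}$ arcs.
- Put $\Gamma(a)=\sigma^{-1}(S(a))$, so that $a\in\Gamma(a)$ and $|\Gamma(a)|\le\Delta$.
- Put $d_R(x)=|\{a\in R:x\in\Gamma(a)\}|$. In particular, $d_R(x)=0$ implies $x\notin R$.

**Lemma A.3 (Extension).** *Let $R$ be rigid. If $d_R(x)=0$, then $R\cup\{x\}$ is rigid. If $x\ne x'$ lie in one arc of $R$ and $d_R(x)=d_R(x')=0$, then $R\cup\{x,x'\}$ is rigid.*

*Proof.* Let $Y$ be $\{x\}$ or $\{x,x'\}$, and let $\tau\in\mathcal F$ agree with $\sigma$ outside $R\cup Y$. Then $\tau(R\cup Y)=\sigma(R\cup Y)$. Since $d_R$ vanishes on $Y$, no point of $R$ is sent by $\tau$ into $\sigma(Y)$. Thus $\tau(Y)=\sigma(Y)$.

In the two-point case, name the points so that the path $\sigma(x),\sigma^2(x),\dots,x'$ avoids $R\cup\{x\}$. If $\tau(x')=\sigma(x)$, this path is an orbit of $\tau$ that misses $x$, which is impossible.

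In both cases, then, $\tau$ agrees with $\sigma$ on $Y$, and hence everywhere outside $R$. Rigidity of $R$ gives $\tau=\sigma$. ∎

**Lemma A.4 (Exchange).** *Let $Q$ be a rigid set of the largest possible size $q$. Every point has $d_Q\ge1$, and at most $q^2+q$ points have $d_Q=1$. Consequently,*

$$
q\Delta\ \ge\ \sum_{a\in Q}|\Gamma(a)|\ =\ \sum_xd_Q(x)\ \ge\ \max\{m,\ 2m-q^2-q\}. \tag{4}
$$

*Proof.* A point with $d_Q=0$ could be added to $Q$ by Lemma A.3, so there is no such point.

Label each $x\notin Q$ having $d_Q(x)=1$ by its arc of $Q$ and by the unique $y\in Q$ with $x\in\Gamma(y)$. If two points $x,x'$ had the same label, Lemma A.3 would make $(Q\setminus\{y\})\cup\{x,x'\}$ rigid. That set has $q+1$ points, a contradiction. There are at most $q^2$ labels, and $Q$ itself contributes at most $q$ further points. ∎

To finish part (a), write $m=i+1$ with $i\ge1$, and put $c=2w^2+w$. Since $q\le2w$, inequality (4) gives

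$$
\Delta\ \ge\ \max\Big\{\frac m{2w},\ \frac mw-2w-1\Big\}\ \ge\ \frac iw\,\theta_i,
\qquad \theta_i=\max\Big\{\frac12,\ 1-\frac ci\Big\}.
$$

Considering $i\le2c$ and $i\ge2c$ separately shows that $\theta_i\ge i/(i+2c)$. Lemma A.2 and $\mu(1)=1$ now yield

$$
\mu(n+1)\ \ge\ \frac{n!}{w^n}\prod_{i=1}^n\theta_i\ \ge\ \frac{n!}{w^n}\max\Big\{2^{-n},\binom{n+2c}{n}^{-1}\Big\}=\frac{n!}{U(n,w)}.
$$

Together with Lemma A.1, this proves (a). ∎

### A.2 Proof of Theorem 2.1(b)

We first record a repeated form of Lemma A.3.

**Lemma A.5.** *Fix $\sigma\in\mathcal F$ and a rigid set $R$. Let $C_1,\dots,C_t$ be disjoint sets such that $|\Gamma(x)\setminus C_i|\le K$ for all $x\in C_i$. If each $C_i$ has more than $2w(K+1)$ points with $d_R=0$, then $|R|+2t\le2w$.*

*Proof.* We add two points from each $C_i$ in turn, keeping the current set $R'$ rigid. Before step $i$, rigidity gives $|R'|\le2w$. Each previously added point $x$ lies in another class, so $\Gamma(x)$ contains at most $K$ points of $C_i$. More than $2w$ points of $C_i$ therefore have $d_{R'}=0$. Two of them lie in the same arc of $R'$, and Lemma A.3 lets us add both. The final set is rigid and has $|R|+2t$ points. ∎

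**Lemma A.6 (Stability).** *If $m$ is large enough in terms of $w$, every flexible family on $m$ points with $\Delta\le m/w$ has at least $M(m-1,w)$ members.*

*Proof.* All $O(1)$ terms depend only on $w$. Fix $\sigma\in\mathcal F$.

**Step 1: largest rigid sets.** If $q\le2w-1$, then (4) gives $\Delta\ge2m/(2w-1)-2w$, which exceeds $m/w$ for large $m$. Hence $q=2w$.

For any rigid set $Q$ of size $2w$, we have $\sum_xd_Q(x)\le2w\Delta\le2m$. So there are no more points with $d_Q\ge3$ than points with $d_Q=1$. Lemma A.4 then gives the following for every such $Q$:

- (i) $d_Q(x)=2$ for all but $O(1)$ points $x$;
- (ii) $m/w-O(1)\le|\Gamma(y)|\le m/w$ for every $y\in Q$.

For (ii), note that the $2w$ numbers $|\Gamma(y)|$ are each at most $m/w$ and sum to at least $2m-O(1)$.

**Step 2: finding $w$ classes.** Fix one such $Q$. For a pair $e=\{y,y'\}\subset Q$, put $R_e=Q\setminus e$ and

$$
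C_e=\{x\notin Q:\ x\in\Gamma(y)\cap\Gamma(y'),\ d_{R_e}(x)=0\}.
$$

These sets are disjoint, and each has at most $m/w$ points. Call $e$ *large* if $|C_e|>4w$. By (i), the sets $C_e$ with $e$ large cover all but $O(1)$ points.

Let $e$ be large. Some three points $z_1,z_2,z_3\in C_e$ lie in one arc of $R_e$. By Lemma A.3, each set $R_e\cup\{z_i,z_j\}$ with $i\ne j$ is rigid and has size $2w$. Apply (i) to these three sets and to $Q$. For all but $O(1)$ points $x$, we obtain $d_Q(x)=2$ and

$$
d_{R_e}(x)+\mathbf 1[x\in\Gamma(z_i)]+\mathbf 1[x\in\Gamma(z_j)]=2\qquad(i\ne j).
$$

Two of the three indicators are equal, so $d_{R_e}(x)$ is even. If also $x\in\Gamma(y)$, then $d_Q(x)=2$ forces $d_{R_e}(x)=0$ and $x\in\Gamma(y')$. Thus all but $O(1)$ points of $\Gamma(y)$ lie in $C_e$. By (ii), $|C_e|\ge m/w-O(1)$. It follows that, for large $m$, there are exactly $w$ large pairs.

For a large pair $e$, suppose $z\in C_e$ shares its arc of $R_e$ with another point $z'\in C_e$. Apply (i) to the rigid set $R_e\cup\{z,z'\}$. Since $d_{R_e}=0$ on $C_e$, the set $\Gamma(z)$ contains all but $O(1)$ points of $C_e$. As $|\Gamma(z)|\le m/w$, we get $|\Gamma(z)\setminus C_e|=O(1)$.

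At most $2w$ points of $C_e$ have no such partner, and we discard them. We obtain disjoint sets $C_1,\dots,C_w$ with

$$
|C_i|\ge m/w-O(1),\qquad|\Gamma(z)\setminus C_i|=O(1)\quad(z\in C_i).
$$

**Step 3: placing the remaining points.** Let $x$ lie in none of these sets. The set $R=\{x\}$ is rigid, and the conclusion of Lemma A.5 fails for it with $t=w$. Hence, for some $i$, the set $\Gamma(x)$ contains all but $O(1)$ points of $C_i$. As before, $|\Gamma(x)\setminus C_i|=O(1)$.

Assign each remaining point to such a class. This gives a partition $L_1,\dots,L_w$ of all the points and a constant $K=K(w)$ such that

$$
|L_i|\ge m/w-O(1),\qquad|S(x)\setminus\sigma(L_i)|=|\Gamma(x)\setminus L_i|\le K\quad(x\in L_i).
$$

**Step 4: exchanging blocks.** Let

$$
\mathcal G=\{\tau\in\mathcal F:\ \tau(L_i)=\sigma(L_i)\text{ for all }i\}.
$$

This family contains $\sigma$. Take any $\tau\in\mathcal G$, and now define rigidity, arcs and $\Gamma$ relative to $\tau$. The bounds of Step 3 still hold, because $\tau(L_i)=\sigma(L_i)$.

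Let $X$ consist of three points from one class. In each of the other $w-1$ classes, all but at most $3K$ points have $d_X=0$. If $X$ were rigid, Lemma A.5 would give $3+2(w-1)\le2w$ for large $m$, which is false. So some $\tau'\in\mathcal F\setminus\{\tau\}$ agrees with $\tau$ outside $X$.

Cutting $\tau$ after the points of $X$ produces three blocks. They have exactly two cyclic arrangements, so $\tau'$ is the arrangement other than $\tau$. Moreover $\tau'(X)=\tau(X)$, so $\tau'\in\mathcal G$. Thus $\mathcal G$ is closed under this move for every triple contained in one class.

**Step 5: counting.** Cut any $\tau\in\mathcal G$ after every point of $L_i$, producing $|L_i|$ blocks. Exchanging two adjacent blocks is a move from Step 4: take $X$ to be the last points of those two blocks and of the block preceding them. Hence all $(|L_i|-1)!$ cyclic arrangements of the blocks lie in $\mathcal G$. They agree with $\tau$ outside $L_i$ and have distinct restrictions to $L_i$.

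Make such a choice for $i=1,\dots,w$ in succession. Later choices do not change the restrictions to earlier classes, so different sequences of choices give different cycles. Since $\sum_i(|L_i|-1)=m-w$, equation (3) gives

$$
|\mathcal F|\ \ge\ \prod_{i=1}^w(|L_i|-1)!\ \ge\ M(m-1,w).\qquad∎
$$

We now finish part (b). Put $\gamma_n=\mu(n+1)/M(n,w)>0$. Choose $n_1\ge w$ so that Lemma A.6 applies to every $m>n_1$. For $n>n_1$, consider a smallest flexible family on $n+1$ points.

If $\Delta\le(n+1)/w$, Lemma A.6 gives $\gamma_n\ge1$. Otherwise $\Delta\ge\lfloor n/w\rfloor+1$. Lemma A.2 and the identity $M(n,w)=\lfloor n/w\rfloor M(n-1,w)$ then give $\gamma_n\ge(1+1/n)\gamma_{n-1}$. By induction,

$$
\gamma_n\ \ge\ \min\Big\{1,\ \gamma_{n_1}\frac{n+1}{n_1+1}\Big\}.
$$

The right side equals $1$ for all $n$ beyond a threshold $n_0(w)$. Lemma A.1 completes the proof. ∎

### A.3 Proofs of Theorems 2.2 and 2.3

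Both upper bounds follow from one sampling lemma.

**Lemma A.7.** *Draw $N$ independent uniform orderings. With probability at least $1-\eta$, the following holds for every input of length $n$: any two networks in $\mathcal N_{w,r}$ that agree on the sampled orderings disagree on less than a $\Lambda_n/N$ fraction of all orderings.*

*Proof.* Put $\varepsilon=\Lambda_n/N$. We may assume $\varepsilon\le1$. Treat the entries of $u_\ell$, $v_\ell$ and $A_\ell(h_i)$ in the two networks as $D=2r(nw^2+2w)$ variables. The difference of the outputs on ordering $\pi$ is a polynomial $P_\pi$ of degree at most $n+2$, and this polynomial does not depend on the input. Call $z\in\mathbb C^D$ *bad* if $P_\pi(z)\ne0$ for at least an $\varepsilon$ fraction of orderings.

We maintain a finite list of irreducible varieties, each containing a bad point. Their union contains every bad point at which all the polynomials sampled so far vanish. Initially the list consists of $\mathbb C^D$, or is empty if there are no bad points.

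When $\pi$ is sampled, keep each variety $Z$ on which $P_\pi$ vanishes identically. Replace every other $Z$ by those components of $Z\cap\{P_\pi=0\}$ that contain a bad point.

Give $Z$ the weight $\deg(Z)(2n+4)^{\dim Z}$. By Bézout's inequality, the varieties replacing $Z$ have at most half its weight in total. Each $Z$ contains a bad point, so it is replaced with conditional probability at least $\varepsilon$. The expected total weight after $N$ samples is therefore at most

$$
(1-\varepsilon/2)^N(2n+4)^D\le e^{-\Lambda_n/2}(2n+4)^D=\eta .
$$

A nonempty list has weight at least $1$. By Markov's inequality, the list is empty with probability at least $1-\eta$. ∎

**Upper bounds.** Work on the event of Lemma A.7. Under the hypotheses of Theorem 2.2(b), two networks that agree on the sample disagree on a fraction smaller than the lower bound in Theorem 2.1. They therefore agree on every ordering and have the same average.

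For Theorem 2.3(b), choose any network that is consistent with the sample and has outputs in $[0,1]$ on the orderings of $\boldsymbol h$. The true network is one such choice. The average of the chosen network differs from the true average by at most their disagreement fraction, which is below $\Lambda_n/N$.

**Lower bounds.** For $1\le k\le n$, place a length-$k$ staircase on a uniformly random ordered $k$-tuple of the elements. Give all other elements the identity matrix. Every placement has Janossy average $p=1/T(k,w)$. Each fixed ordering has output $1$ with probability $p$ over the placement, and output $0$ otherwise.

Fix the estimator's internal randomness and run it on the zero network. With probability at least $1-Np$, the random staircase is zero on all the orderings queried in this run. In that event, the estimator returns the same answer on both networks. Taking $k=n$ proves the deterministic claim of Theorem 2.2(a).

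Now let $1\le N\le T(n,w)/2$, and choose the least $k$ with $T(k,w)\ge2N$. Since $T(1,w)=1$, we have $k\ge2$. Also

$$
\frac{T(k,w)}{T(k-1,w)}=\frac k{\max\{1,\lfloor k/w\rfloor\}}<2w,
$$

so $1/(4wN)<p\le1/(2N)$.

Let $Z$ be the estimator's answer on the zero network. If $|Z|\ge p/2$ with probability at least $1/3$, the zero network is the required example. Otherwise, with probability at least $\frac23\cdot\frac12=\frac13$, the answer on the random staircase has absolute value below $p/2$. Some fixed placement then has error above $p/2$ with probability at least $1/3$.

Since $p/2>1/(8wN)$, this proves Theorem 2.3(a) and the randomized claim of Theorem 2.2(a). ∎

### A.4 Proof of Theorem 2.4

Put $m=n+1$, $A_i=A(h_i)$ and $A_0=vu^\top$. The matrices $A_0,\dots,A_n$ are independent. The entries of each are mutually orthogonal random variables with second moment $1/w$. For maps $x,y:\{0,\dots,n\}\to\{1,\dots,w\}$, define

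$$
Y_{x,y}=\prod_{a=0}^n(A_a)_{x(a),y(a)}.
$$

These variables are mutually orthogonal and have second moment $w^{-m}$. If $\sigma$ is the cycle associated with $\pi$, expanding the trace gives

$$
\vec f(\boldsymbol h_\pi)=\operatorname{tr}(A_0A_{\pi(1)}\cdots A_{\pi(n)})=\sum_{x,y}\mathbf 1[y=x\circ\sigma]\,Y_{x,y}. \tag{5}
$$

The equation $x\circ\sigma=x\circ\sigma'$ says that $x$ is constant on the orbits of $\sigma'\sigma^{-1}$. Writing $\operatorname{cyc}$ for the number of orbits, we obtain

$$
E[\vec f(\boldsymbol h_\pi)\vec f(\boldsymbol h_{\pi'})]=w^{\operatorname{cyc}(\sigma'\sigma^{-1})-m}.
$$

In particular, $E[\vec f(\boldsymbol h_\pi)^2]=1$. All $m$-cycles are conjugate, so the average of this expression over $\pi'$ does not depend on $\pi$. Therefore

$$
E[\vec f(\boldsymbol h_\pi)\overline{\overline f}(\boldsymbol h)]=\kappa\qquad\text{for every }\pi.
$$

The variance of the output over a uniform ordering thus has expectation $1-\kappa$. This gives the error $(1-\kappa)/N$ for independent sampling.

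To bound $\kappa$, enlarge the sum over cycles $\sigma'$ to a sum over all permutations:

$$
\kappa\le\frac{w^{-m}}{(m-1)!}\sum_{\tau\in\Pi_m}w^{\operatorname{cyc}(\tau)}
=\frac{w(w+1)\cdots(w+m-1)}{w^m\,(m-1)!}
=m\binom{m+w-1}{w-1}w^{-m}.
$$

Finally, condition on the orderings and weights, and put $C=\sum_jc_j$. By (5) and orthogonality,

$$
E\Big[\Big(\sum_jc_j\vec f(\boldsymbol h_{\pi_j})\Big)^2\Big]
=w^{-m}\sum_x\sum_y\Big(\sum_{j:\,x\circ\sigma_j=y}c_j\Big)^2 .
$$

For each $x$, at most $N$ of the innermost sums are nonzero, and they add up to $C$. By Cauchy–Schwarz, their squares add up to at least $C^2/N$. There are $w^m$ choices of $x$, so the conditional mean squared error is at least

$$
\frac{C^2}N-2\kappa C+\kappa .
$$

Taking expectations, with $E[C]=1$ and $E[C^2]\ge1$, gives the bound $1/N-\kappa$. ∎
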